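\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SW}{\mathrm{SW}}

\begin{document}

\title{A Newman--Rivlin Theorem for Schur Polynomials via Query-Efficient Simulation of Weak Schur Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The monomial $x^n$ has approximate degree $\Theta(\sqrt n)$. We determine the corresponding exponent for bounded Schur expansions of degree $n$, which are the acceptance probabilities of unitarily invariant tests on $n$ copies of a quantum state. At constant precision, their worst-case approximate degree on the probability simplex with $d\ge2$ coordinates is $\min\{\sqrt{dn},n^{2/3}\}\cdot n^{\pm o(1)}$. The dependence on the dimension thus ends at $d\approx n^{1/3}$.

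The upper bound comes from a quantum algorithm. Given purified query access to a probability distribution, it reproduces the outcome of weak Schur sampling on $n$ copies, up to vanishing total variation distance, with $n^{2/3+o(1)}$ queries. This exponent is optimal. For a quantum state with unknown eigenbasis, the same scheme uses $n^{11/12+o(1)}$ queries, which we do not claim to be optimal. Our bounds count queries, not gates.
\end{abstract}

\section{Introduction}

Newman and Rivlin \cite{NR76} showed that degree $\Theta(\sqrt n)$ is necessary and sufficient to approximate $x^n$ on $[-1,1]$ to a small constant precision. Wang \cite{Wan25} recently tied this fact to quantum information. The Shift test \cite{EAO02} estimates $\tr(\rho^n)$ using $n$ copies of a state $\rho$ at a time. Wang showed that, at constant precision, $\Theta(\sqrt n)$ queries to a circuit preparing $\rho$ do the same job. He deduced a new proof of the Newman--Rivlin lower bound, and asked whether such connections can produce new bounds in approximation theory.

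The Shift test is one of many tests that depend only on the spectrum $p$ of $\rho$. All of them are post-processings of \emph{weak Schur sampling} (see \cite{CHW07,OW21}), which returns a partition $\lambda\vdash n$ with probability
\[
\SW^n_p(\lambda)=f^\lambda s_\lambda(p).
\]
Here $s_\lambda$ is the Schur polynomial and $f^\lambda$ is the number of standard tableaux of shape $\lambda$. The acceptance probabilities of these tests are therefore the \emph{bounded Schur expansions}
\begin{equation}\label{eq:u}
u_T(p)=\sum_{\lambda\vdash n}T(\lambda)f^\lambda s_\lambda(p),\qquad 0\le T\le1.
\end{equation}
We ask how much of the square-root saving survives for this whole class, both in degree and in queries.

\subsection{The approximate degree of Schur expansions}

Let $D_\varepsilon(n,d)$ be the least $D$ such that every polynomial \eqref{eq:u} is within $\varepsilon$ of a polynomial of degree at most $D$, uniformly over probability vectors $p\in\mathbb R^d$.

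\begin{theorem}[Newman--Rivlin theorem for Schur expansions]\label{thm:degree}
For all constants $\varepsilon\in(0,\frac12)$ and $\eta>0$, all sufficiently large $n$, and all $d\ge2$,
\[
\Omega\!\left(\frac{\min\{\sqrt{dn},n^{2/3}\}}{\log^2n}\right)\le D_\varepsilon(n,d)\le\min\{\sqrt{dn},n^{2/3}\}\cdot n^{\eta}.
\]
\end{theorem}

Symmetry alone does not give such a saving. Acceptance probabilities of label-invariant tests on $n$ \emph{classical} samples are also symmetric polynomials of degree $n$, and they can need degree $\Omega(n/\log n)$ (Fact~\ref{fact:classical}).

The upper bound combines a quantum algorithm with a Fisher information inequality. The lower bound encodes bits in a spectrum and decodes them from $\lambda$. Theorem~\ref{thm:degree} thus gives a positive answer to the question of \cite{Wan25}.

\subsection{A quantum simulator for weak Schur sampling}

We use the purified query model, with controlled and inverse queries (Section~\ref{sec:prelim}).

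\begin{theorem}[Simulating weak Schur sampling]\label{thm:sim}
For every $\eta>0$ there is $c>0$ such that, for all sufficiently large $n$, one can sample from $\SW^n_p$ within total variation distance $n^{-c}$ using at most
\begin{enumerate}
\item[(i)] $\min\{\sqrt{dn},n^{2/3}\}\cdot n^\eta$ queries to an oracle for a probability distribution $p$ on $d$ points;
\item[(ii)] $n^{11/12+\eta}$ queries to an oracle for a quantum state with spectrum $p$, in any dimension;
\item[(iii)] $r\,n^{1/2+\eta}$ queries to an oracle for a quantum state with spectrum $p$, promised to have rank at most $r$.
\end{enumerate}
For $d\ge2$, bound (i) is optimal up to a factor $O(n^{\eta}\log^2n)$.
\end{theorem}

\begin{corollary}[From copies to queries]\label{cor:lift}
Suppose that a promise problem depends only on the spectrum and can be solved with $\mathsf S$ copies of a quantum state. For every $\eta>0$, it can be solved with $O(\mathsf S^{2/3+\eta})$ queries on probability distributions and with $O(\mathsf S^{11/12+\eta})$ queries on quantum states. The exponent $2/3$ is optimal.
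\end{corollary}

\begin{proof}[Proof sketch of Theorem~\ref{thm:sim}]
After Poissonization, the spectrum may be cut into groups and each group sampled separately. A single eigenvalue of size $\theta$ contributes a Poisson variable, and generating it means resolving the eigenvalue to precision $\sqrt{\theta/n}$. We attach one fermion to each large eigenvalue and process $R$ of them together at $\sqrt R$ times the cost of one.

This is too expensive where the eigenvalues are crowded. There, however, the law of $\lambda$ depends on only a constant number of local moments, and these can be measured at a much coarser resolution. A multilevel construction on amplitudes keeps the errors of the many crowded groups from accumulating.
\end{proof}

\subsection{Related work}

\paragraph{Quantum proofs in approximation theory.}
Query algorithms yield polynomials by \cite{BBC01}. Drucker and de Wolf \cite{DdW11} used this to reprove Jackson's theorem, and \cite{Wan25} argued in the opposite direction. Both recover known univariate bounds.

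\paragraph{Samples and queries.}
Sample-to-query lifting \cite{WZ25,TWZ25,CWZ25} gives the general lower bound $\Omega(\sqrt{\mathsf S})$ on the number of queries. Corollary~\ref{cor:lift} is a partial converse for spectral problems. The published upper bounds that we know concern particular problems or classes of additive functionals, e.g., \cite{GL20,Wan25,CGL26,HLZ26}. The last two also treat dyadic scales separately, and \cite{HLZ26} points out the extra cost of resolving a scale when the eigenbasis is unknown.

\paragraph{Moment matching.}
Local moment matching was introduced for distributions in \cite{HJW18}. Moments also drive recent upper \cite{BST26} and lower \cite{FOW26,Wan26} bounds for spectrum estimation. The lower bounds construct particular indistinguishable ensembles. We need a Lipschitz estimate for every pair of crowded spectra (Theorem~\ref{thm:stab}).

\paragraph{Borrowed techniques.}
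We adapt the pseudospin description of fermionic pairing \cite{And58}, commutator constructions of composite pulses \cite{BHC04}, the factorization of lossless filters \cite{Vai93}, multilevel Monte Carlo \cite{Gil08}, and linear combinations of unitaries \cite{CW12}. Lemma~\ref{lem:path} is a quantitative relative of the connectedness of Vandermonde varieties (see \cite{Kos89}).

\subsection{Discussion}

Three questions are left unanswered here.
\begin{itemize}
\item What is the exponent for states with unknown eigenbasis? We prove only that it lies in $[2/3,11/12]$.
\item How does $D_\varepsilon(n,d)$ behave for very small $\varepsilon$?
\item Can the simulator be made gate-efficient?
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Fix a small constant $\gamma>0$, and put $G=\lceil n^\gamma\rceil$ and $k=\lceil13/\gamma\rceil$. We assume that $n$ is large in terms of $\gamma$. Constants in $O(\cdot)$ may depend on $\gamma$, but never on the dimension. We write $f\lesssim g$ if $f\le G^Cg$ with $C$ \emph{independent of $\gamma$}. An error is \emph{negligible} if it can be made $O(n^{-C})$ for any desired $C$ by increasing constants in the construction.

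\subsection{Quantum query model and tools}

An oracle for $\rho$ is a unitary that maps a fixed basis state to a purification $\ket\psi$ of $\rho$. A query applies the oracle or its inverse, possibly controlled. An oracle for a distribution $p$ is an oracle for $\sum_jp_j\ket j\bra j$. Operations that do not depend on the input are free. A block-encoding of $A$ is a unitary that has $A$ as a designated block.

\begin{fact}[\cite{LC19,GSLW19}]\label{fact:qsvt}
Given a block-encoding of $H/\alpha$ with $H$ Hermitian, one can implement controlled $e^{itH}$ to error $\delta$ with $O(\alpha|t|+\log(1/\delta))$ uses. Given a block-encoding of $A$ and $\Gamma>1$, one can multiply all singular values that are at most $1/(2\Gamma)$ by $\Gamma$, to error $\delta$ and keeping the singular vectors, with $O(\Gamma\log(\Gamma/\delta))$ uses.
\end{fact}

\begin{fact}[Phase estimation, \cite{Kit95}]\label{fact:pe}
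Let $|\Theta|\le n^{O(1)}$ and $1/n\le\beta\le1$. A fixed sequence of $O(\log^2n)$ controlled phases $e^{it\Theta}$, each with $|t|=O(1/\beta)$, suffices to estimate $\Theta$ within $\beta$ with negligible failure probability.
\end{fact}

\subsection{Poissonized Schur--Weyl distributions}

For a finite list $p$ of nonnegative numbers, with \emph{mass} $|p|=\sum_jp_j$, define a probability distribution on all Young diagrams and a unit vector by
\[
\Pi_p(\lambda)=e^{-n|p|}\frac{n^{|\lambda|}}{|\lambda|!}f^\lambda s_\lambda(p),\qquad v(p)=\sum_\lambda\sqrt{\Pi_p(\lambda)}\,\ket\lambda.
\]
The total variation distance between $\Pi_p$ and $\Pi_q$ is at most $\|v(p)-v(q)\|$. If $p$ has a single entry, then $\lambda$ is one row of length $\mathrm{Poisson}(np_1)$.

\begin{fact}\label{fact:merge}
(a) Independent samples from $\Pi_p$ and $\Pi_q$ can be merged into a sample from $\Pi_{p\cup q}$ without knowing $p$ or $q$.
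(b) Replacing a sublist of mass $s$ by the single entry $s$ changes $\Pi_p$ by at most $(ns)^2$ in total variation.
(c) If $|p|=1$, a sample from $\Pi_p$ yields a sample from $\SW_p^{\lfloor n/2\rfloor}$ up to negligible error, without knowing $p$.
\end{fact}

\begin{proof}
(a) Map $(\alpha,\beta)$ to $\lambda$ with probability $c^\lambda_{\alpha\beta}f^\lambda/\bigl(\binom{|\lambda|}{|\alpha|}f^\alpha f^\beta\bigr)$, where $c^\lambda_{\alpha\beta}$ is the Littlewood--Richardson coefficient. Then use $s_\lambda(p\cup q)=\sum c^\lambda_{\alpha\beta}s_\alpha(p)s_\beta(q)$.
(b) The two laws for the sublist agree on diagrams with at most one box. Now apply (a).
(c) Given $|\lambda|=m$, the law is $\SW^m_p$. By Pieri's rule, deleting a box to reach $\alpha$ with probability $f^\alpha/f^\lambda$ gives $\SW_p^{m-1}$.
\end{proof}

By (c), it suffices to sample from $\Pi_p$ after doubling $n$.

\section{Information Carried by a Crowded Spectrum}

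For a polynomial $g$ and a set $J$ of indices, $g[J]$ denotes the divided difference of $g$ at the points $(p_j)_{j\in J}$. The divided difference of $t^{l-1}$ at $s$ points is the complete symmetric polynomial $h_{l-s}$ of those points.

\begin{lemma}[Information inequality]\label{lem:bessel}
Let $T$ be a finitely supported real function on diagrams, and let $u(p)=\E_{\Pi_p}T$. For each list $p$ with positive entries there is a polynomial $g$ with $\partial u/\partial p_j=g(p_j)$ for all $j$, and
\[
\sum_{J\ne\emptyset}g[J]^2\prod_{j\in J}\frac{p_j}{n}\le\E_{\Pi_p}T^2.
\]
\end{lemma}

\begin{proof}
For a matrix $\rho$, let $\omega(\rho)=\bigoplus_m e^{-n\tr\rho}\frac{n^m}{m!}\rho^{\otimes m}$. Let $T$ act as the scalar $T(\lambda)$ on the $\lambda$-isotypic subspace. Then $u$ extends to
\[
u(\rho)=\tr(T\omega(\rho))=F(\tr\rho,\tr\rho^2,\dots),
\]
where $F$ is smooth and has finitely many arguments. Evaluate everything at $\rho=\operatorname{diag}(p)$ and put $g(t)=\sum_l l\,(\partial_lF)\,t^{l-1}$. Then $\partial u/\partial p_j=g(p_j)$.

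For an oriented cycle $c=(j_1\cdots j_s)$ of distinct indices, let $\partial_c$ be the mixed derivative in the entries $\rho_{j_1j_2},\dots,\rho_{j_sj_1}$. Expand $\tr\rho^l$ over closed walks. Its derivative in a nonempty proper subset of these entries vanishes, and $\partial_c\tr\rho^l=l\,h_{l-s}(p_{j_1},\dots,p_{j_s})$. Hence $\partial_cu=g[c]$.

For $s\ge2$, let $Z_c$ be the sum of $\ket{j_1}\bra{j_2}\otimes\dots\otimes\ket{j_s}\bra{j_1}$ over all placements in distinct tensor positions. For $s=1$, let $Z_c$ be the number of letters $j_1$ minus $np_{j_1}$. Differentiating $\omega$, which commutes with $T$, gives
\[
\tr(\omega TZ_c)=g[c]\prod_{j\in c}p_j.
\]
For $s\ge2$, the operator $Z_c$ acts on a basis word by choosing one occurrence of each letter of $c$ and permuting these letters cyclically. The resulting word determines both $c$ and the choices. Under the diagonal state $\omega$, the letter counts are independent $\mathrm{Poisson}(np_j)$ variables. Therefore, for cycles of all lengths,
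\[
\tr(\omega Z_c^\dagger Z_{c'})=\delta_{cc'}\prod_{j\in c}np_j.
\]
Apply Bessel's inequality for the inner product $\tr(\omega A^\dagger B)$, keeping one cycle on each set $J$.
\end{proof}

\begin{lemma}[Monotone paths]\label{lem:path}
Let $x,y\in[0,1]^M$ be increasing lists whose $2M$ entries are distinct. Put $m_l(z)=\sum_jz_j^l$ and $\delta=\max_{l\le k}|m_l(x)-m_l(y)|$. There is a piecewise smooth path from $x$ to $y$ along which $m_1$ and every coordinate are monotone, and each $m_l$ with $l\le k$ has total variation $O(\delta)$. The constant depends only on $k$.
\end{lemma}

\begin{proof}
At the current point $z$, call $j$ unfinished if $z_j\ne y_j$. Give it the sign of $y_j-z_j$ and the segment between $z_j$ and $y_j$. Since $x$ and $y$ are increasing, if $i<j$ have opposite signs then the segment of $i$ lies strictly to the left of that of $j$.

Let $s$ be the number of sign changes among the unfinished indices, capped at $k$. Choose unfinished $j_0<\dots<j_s$ with alternating signs, and let $\sigma$ be the sign of $j_s$. Move these coordinates by
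\[
\dot z_{j_i}=\sigma\Big/\prod_{i'\ne i}(z_{j_i}-z_{j_{i'}})
\]
until one of them finishes, and then repeat. Each moves toward its target at speed at least $1$, so we reach $y$ after at most $M$ moves. During a move,
\[
\dot m_l=\sigma\,l\,h_{l-1-s}(z_{j_0},\dots,z_{j_s}).
\]
This is zero for $l\le s$ and $O(1)$ for $l\le k$. In particular $m_1$ changes only when $s=0$, and it is then monotone.

The value of $s$ never increases. It remains to show that the phase with a given $s<k$ lasts for time $O(\delta)$. In this phase the unfinished indices form $s+1$ blocks of constant sign, and $\sigma$ is fixed. Let $Q$ be monic of degree $s$, with a root between the segments of each two consecutive blocks. Then $\Phi=\sigma\sum_j\int_{z_j}^{y_j}Q$ is nonnegative, and $\dot\Phi=-1$. Moreover, $\Phi$ is a combination of the differences $m_l(y)-m_l(z)$, $l\le s+1$, with coefficients $O(1)$. Earlier phases did not change these moments, so $\Phi=O(\delta)$ when the phase begins.
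\end{proof}

\begin{theorem}[Stability under local moments]\label{thm:stab}
Let $[a,b]\subseteq[0,1]$ have length at most $w/G$, and put $m_s(p)=\sum_j((p_j-a)/w)^s$. If $p,q\in[a,b]^M$ both have mass at least $\max\{nw^2,k^2b\}$, then
\[
\|v(p)-v(q)\|=O\Bigl(\max_{s\le k}|m_s(p)-m_s(q)|+Mn^{-12}\Bigr).
\]
\end{theorem}

\begin{proof}
By continuity we may assume that all entries are positive and distinct, at the price of an arbitrarily small loss in the mass bound. Sort both lists and join them by Lemma~\ref{lem:path}, applied in the variable $(t-a)/w$. The mass is monotone, so the mass bound holds along the path.

Write $p$ for a point of the path. Take $T$ with $\E_{\Pi_p}T^2=1$, and take $g$ from Lemma~\ref{lem:bessel}. Draw indices $i_1,\dots,i_k$ independently from $p/|p|$. They are distinct with probability at least $1/3$. Conditioned on this event, Lemma~\ref{lem:bessel} and $n/|p|=O(w^{-2})$ give
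\[
\E\,g[i_1,\dots,i_l]^2=O(w^{-2l})\quad(l\le k),\qquad
\E\sum_{j\notin\{i_1,\dots,i_k\}}p_j\,g[i_1,\dots,i_k,j]^2=O(nw^{-2k}).
\]
Fix indices that satisfy all these bounds up to a constant. Newton's interpolation formula at these nodes yields
\[
g(p_j)=\frac1w\sum_{s=1}^kc_s\Bigl(\frac{p_j-a}{w}\Bigr)^{s-1}+O\bigl(G^{-k}\sqrt{n/p_j}\bigr),\qquad c_s=O(1).
\]
Consequently,
\[
\Bigl|\sum_\lambda T(\lambda)\dot\Pi_p(\lambda)\Bigr|=\Bigl|\sum_jg(p_j)\dot p_j\Bigr|
=O\Bigl(\sum_{s\le k}|\dot m_s|+G^{-k}\sqrt n\sum_j\frac{|\dot p_j|}{\sqrt{p_j}}\Bigr).
\]
The supremum of the left side over $T$ is the square root of the Fisher information along the path, which equals $2\|\dot v\|$. Now integrate. By monotonicity each coordinate contributes at most $2$ to the last sum, and $G^k\ge n^{13}$.
\end{proof}

\section{Processing Eigenvalues in Parallel}

Write $\ket\psi=\sum_{x,y}\psi_{xy}\ket x\ket y$. Our workspace is a fermionic Fock space with annihilation operators $a_x$ and $b_{y,f}$, where $f$ ranges over a finite set of \emph{labels}. One label is called the \emph{port}, and we write $b_y=b_{y,\mathrm{port}}$. Let $N_a$ and $N_b$ count the $a$-particles and the particles in the port. Two kinds of operation need no queries. We can count the particles with a given label, and we can apply the same \emph{label unitary} to the label of every $b$-particle.

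For the analysis only, we pass to the Schmidt bases of $\psi$, indexed by $j$. Then
\[
B^\dagger:=\sum_{x,y}\psi_{xy}a_x^\dagger b_y^\dagger=\sum_j\sqrt{p_j}\,a_j^\dagger b_j^\dagger.
\]
A \emph{configuration} is an occupation basis state in which each index $j$ is either \emph{free}, with no particles, or \emph{captured}, with one $a$-particle and one $b$-particle. We call this $b$-particle the \emph{handle} of $j$. A captured index is \emph{blocked} if its handle is not in the port. To \emph{implement} an operation on a set of configurations means to do so, with a control if needed, with negligible operator-norm error on their span.

The \emph{pulse} $\exp(it(e^{i\phi}B^\dagger+e^{-i\phi}B))$ factors over $j$. It acts trivially on blocked indices, by the exclusion principle. Every other index is a qubit, with states ``free'' ($Z=1$) and ``handle in the port'' ($Z=-1$). On this qubit the pulse acts as $\exp(it\sqrt{p_j}(X\cos\phi+Y\sin\phi))$.

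\begin{lemma}[Composite pulses]\label{lem:comp}
For all integers $1\le s<m$ there is a finite product $W_s(y)$ of matrices $\exp(ity(X\cos\phi+Y\sin\phi))$ such that $W_s(y)=\exp(iy^sP_s)+O(y^m)$. Here $P_s=X$ for odd $s$ and $P_s=Z$ for even $s$.
\end{lemma}

\begin{proof}
Let $\mathfrak g_l$ be the real span of $X,Y$ for odd $l$, and of $Z$ for even $l$. For each $P\in\mathfrak g_l$, some product equals $I+iy^lP+O(y^{l+1})$. This follows by induction on $l$, taking a group commutator with a single pulse.

All products, and also the target, lie in $\mathrm{SU}(2)$ and satisfy $W(-y)=ZW(y)Z$. So if the target times the inverse of the current product is $I+iy^lP+O(y^{l+1})$, then $P\in\mathfrak g_l$, and we can cancel this term. Do so for each $l<m$ in turn.
\end{proof}

For the rest of this section fix $\theta\in[n^{-2},1]$, $N\le n$ and $G\le\kappa\le n$. Call a configuration \emph{regular} if
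\begin{itemize}
\item at most $N$ indices are captured, and at most $\kappa$ handles are in the port;
\item the unblocked eigenvalues are at most $\theta$, and their mass is at most $\kappa\theta$.
\end{itemize}

\begin{lemma}[Cost of pulses]\label{lem:pulse}
For fixed $s,m$ and $\tau\le\theta^{-1/2}$, we can apply $W_s(\tau\sqrt{p_j})$ to all unblocked indices of regular configurations with $\lesssim\sqrt{(N+\kappa)\kappa/\theta}$ queries. The cost is $\lesssim\sqrt{\kappa/\theta}$ for distributions, and $\lesssim r/\sqrt\theta$ for rank at most $r$. For $|t|\le1$, the same bounds hold for the gate
\begin{equation}\label{eq:free}
\exp\Bigl(it\sum_{j\ \mathrm{unblocked}}\bigl(p_j/(G\theta)\bigr)^sZ_j\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $B=(\bra\psi\otimes I)C$, where $C=\sum_{x,y}\ket{x,y}\otimes b_ya_x$ does not depend on the input and $C^\dagger C=N_aN_b$. On the subspace $N_b\le\kappa'$, $N_a\le N+\kappa'$, one query therefore block-encodes $B/\sqrt{(N+\kappa')\kappa'}$. We simulate the pulse Hamiltonians compressed to this subspace by Fact~\ref{fact:qsvt}. For rank at most $r$ we always have $N_a,N_b\le r$, and we use these cutoffs instead.

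For a distribution, first copy $x$ into the purifying register, so that each $y$ carries a tag. Keep in $C$ only the terms in which $y$ has tag $x$. Then $C^\dagger C\le N_b$, and the normalization improves to $\sqrt{\kappa'}$.

We claim that $\kappa'=O(\kappa)$ suffices. At any intermediate time, the exact evolution $U$ is a product of matrices $U_j\in\mathrm{SU}(2)$ whose off-diagonal entries have modulus $\beta_j=O(\tau\sqrt{p_j})$. A $2\times2$ computation gives
\[
\|\operatorname{diag}(1,2)\,U_j\operatorname{diag}(1,1/4)\|\le1+2\beta_j^2.
\]
The blocked set is conserved, and $\sum_j\beta_j^2=O(\kappa)$. Hence $\|2^{N_b}U\Phi\|\le4^\kappa e^{O(\kappa)}$ for every unit vector $\Phi$ in the span of the regular configurations. The component of $U\Phi$ with $N_b=l$ thus has norm at most $2^{-l}e^{O(\kappa)}$. It has $N_a\le N+l$, so the Hamiltonian has norm $O(N+l)$ on it. By Duhamel's formula, compression at a large multiple of $\kappa\ge G$ causes negligible error.

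For \eqref{eq:free}, use $W_{2s}$ or its inverse, with $\tau^2=|t|^{1/s}/(G\theta)$. The error is $\sum_jO((\tau^2p_j)^{m/2})=O(G^{-m/2}/\theta)$, which is negligible for large $m$.
\end{proof}

Next we implement $E=\exp\bigl(i\sum_j(p_j/\theta)\,b_j^\dagger b_j\bigr)$. It multiplies each handle in the port by $e^{ip_j/\theta}$.

\begin{lemma}[Cost of $E$]\label{lem:E}
Let $1\le R\le n$. The gates $E^{\pm1}$ can be implemented with
\begin{enumerate}
\item[(a)] $\lesssim\sqrt R/\theta$ queries, if at most $R$ handles are in the port;
\item[(b)] $\lesssim\sqrt{R/\theta}$ queries for distributions, if in addition their eigenvalues are at most $\theta$;
\item[(c)] the cost in Lemma~\ref{lem:pulse} on regular configurations, up to a phase that depends only on the set of free indices.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A=\sum_{x,y}\psi_{xy}\ket x\otimes b_y^\dagger$. Then $A^\dagger A=I-\sum_jp_jb_j^\dagger b_j$, so $\|A\|\le1$. To apply $A^\dagger$, we apply $\sum_y\ket y\otimes b_y$ and then $\bra\psi$. The first map has norm at most $\sqrt{R+1}$ when $N_b\le R+1$. So one query block-encodes $A/\sqrt{R+1}$ on $N_b\le R$. Amplify this to a constant multiple of $A$, and simulate $A^\dagger A$ for time $1/\theta$.

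(b) Let $A$ prepare $\psi$ and project onto the event that some handle in the port carries the tag $x$ found in the first register. On configurations, $A^\dagger A=\sum_jp_jb_j^\dagger b_j$, which is at most $R\theta$ under our hypothesis. Amplify by $\Gamma=\max\{1,1/(2\sqrt{R\theta})\}$, and simulate $\Gamma^2A^\dagger A$ for time $1/(\theta\Gamma^2)$. The cost is $\lesssim\Gamma+1/(\theta\Gamma)\lesssim\sqrt{R/\theta}$.

(c) Apply \eqref{eq:free} $G$ times, with $s=1$ and $t=\mp1$.
\end{proof}

A \emph{label function of bandwidth $\Delta$} is a smooth function $h$ from $\mathbb R$ to the unit ball of the label space, supported in $[-\theta,2\theta]$, with $\|h^{(m)}\|=O_m(\Delta^m)$ for all $m$.

\begin{lemma}[Conversion]\label{lem:convert}
Let $h_0,h_1$ have bandwidth $\Delta$, where $1/\theta\le\Delta\le n^{3}$. There is a circuit of label unitaries and $O(G\Delta\theta)$ gates $E^{\pm1}$ with the following property. It maps the label state $h_0(p_j)$ to $h_1(p_j)$, with negligible error, for every handle $j$ at which both vectors have norm negligibly close to $1$. The sequence of gates $E^{\pm1}$ depends only on $\Delta$. The circuit touches only the labels used by $h_0$ and $h_1$, the port, and one spare label.
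\end{lemma}

\begin{proof}
View $h_i$ as a function of $z=e^{ip/\theta}$ on the unit circle. Truncating its Fourier series at degree $D=\lceil G\Delta\theta\rceil$ causes error $O_m(DG^{-m})$, which is negligible. Rescale to norm at most $1$, multiply by $z^D$, and add one coordinate by the Fej\'er--Riesz theorem. We obtain a vector polynomial $P_i(z)$ of degree at most $2D$ with unit norm on the circle.

The top and constant coefficients of such a polynomial are orthogonal. Let $Q$ be a rank-one projector that fixes the former and kills the latter. Then $(I-Q+z^{-1}Q)P_i(z)$ is a unit-norm polynomial of smaller degree. The matrix $I-Q+zQ$ is the action of $E$ conjugated by a label unitary. After $2D$ such steps we have a circuit $V_i$ that maps a fixed label to $P_i(z)\approx z^Dh_i(p)$. Take $V_1V_0^{-1}$, in which the factors $z^D$ cancel.
\end{proof}

\section{Meta-Algorithm}

Put $\nu=\sqrt{\theta/n}$. A \emph{batch at resolution $\ell\le\theta$} is a set of handles divided into \emph{buckets}. Bucket $c$ has its own label and a known size $M_c$. Its eigenvalue list $p_c$ lies in a known interval $I_c\subseteq[\theta/G,\theta]$ of length at most $\ell$. Different intervals are at least $\ell/2$ apart.

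The labels of a batch are therefore described by a label function $\sum_c\xi_c(p)\ket c$ of bandwidth $1/\ell$. Here the $\xi_c$ are bump functions with disjoint supports and $\xi_c=1$ on $I_c$. A bucket is \emph{dense} if $M_c\ge G^3(\ell/\nu)^2$.

\subsection{Sampling the dense buckets}

\begin{lemma}\label{lem:dense}
Consider a batch of $R\le n$ handles at resolution $\ell\ge\nu$, in which every bucket has $M_c\lesssim(\ell/\nu)^2$. Suppose that $E^{\pm1}$ costs $\lesssim\alpha\sqrt{R'}$ queries on any $R'\ge1$ of these handles. With $\lesssim(\theta/\ell)\,\alpha\sqrt R$ queries, we can output one diagram for each dense bucket, with joint law within $O(1/G)$ of $\prod_c\Pi_{p_c}$. The configuration is unchanged.
\end{lemma}

\begin{proof}
Let there be $K\ge1$ dense buckets, and put $J=\lceil\log_2(G\sqrt K)\rceil$. Define the moments $m_s$ on $I_c$ as in Theorem~\ref{thm:stab}, with $w=G\ell$. Every list in $I_c^{M_c}$ has mass at least $M_c\theta/G\ge nw^2\ge G^2\theta$, so that theorem applies to any two such lists.

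\emph{Estimators.} Let $a_c$ be the left endpoint of $I_c$. For any set of active buckets, convert
\[
\sum_{c\ \mathrm{active}}\xi_c(p)\ket c\quad\text{to}\quad\sum_{c\ \mathrm{active}}e^{it_c((p-a_c)/w)^s}\xi_c(p)\ket c.
\]
This applies the phase $\prod_ce^{it_cm_s(p_c)}$. If all $|t_c|=O(2^j)$, the bandwidth is $2^j/\ell$. The active set and the numbers $t_c$ may be held in quantum registers, since they affect only the label unitaries.

By Fact~\ref{fact:pe}, with $\lesssim2^j\theta/\ell$ gates $E^{\pm1}$, all active buckets can estimate their first $k$ moments within $2^{-j}$. Each then chooses, by a fixed rule, a list $q_j\in I_c^{M_c}$ consistent with the estimates, or a default list if there is none. By Theorem~\ref{thm:stab}, $\|v(q_j)-v(p_c)\|=O(2^{-j})$ except with negligible probability. Diagrams with more than $n^3$ boxes have negligible weight, and we ignore them.

\emph{One bucket.} Let $D_0=v(q_0)$ and $D_j=v(q_j)-v(q_{j-1})$ for $1\le j\le J$. Take $\epsilon_j=C2^{-j}$, with $C$ so large that $\|D_j\|\le\epsilon_j$ except with negligible probability. In the exceptional case replace $D_j$ by $0$.

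The level-$j$ circuit runs the estimators needed for $D_j$ coherently. It then prepares a unit vector whose part with flag $0$ is $D_j/\epsilon_j$, and runs the estimators backward. The part of its output in which the flag and all work registers are zero is $\E D_j/\epsilon_j$.

Prepare a level register in the state $\sum_j\epsilon_j\ket j/\|\epsilon\|_2$ and run the circuit that it selects. Test whether the level register is in the uniform superposition and the flag and work registers are zero. The successful branch is
\[
\frac{\sum_j\E D_j}{\|\epsilon\|_2\sqrt{J+1}}=\frac{v(p_c)+O(2^{-J})}{\|\epsilon\|_2\sqrt{J+1}}.
\]
It has probability $\Omega(1/\log n)$. After $O(\log^2n)$ attempts every bucket has succeeded, except with negligible probability. Measure the first successful output of each bucket. Given the configuration, the buckets are independent. Their product state is within trace distance $O(\sqrt K2^{-J})=O(1/G)$ of $\bigotimes_cv(p_c)$.

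\emph{Cost.} In each attempt, run the levels one after another, for all buckets together. Each bucket is active at level $j$ independently, with probability at most $4^{-j}$. Outside a negligible part of the state, at most $G(1+K4^{-j})\lesssim K4^{-j}$ buckets are active. The sizes of the dense buckets agree up to a factor $\lesssim1$, so $\lesssim R4^{-j}$ handles can enter the port. Level $j$ therefore costs $\lesssim(2^j\theta/\ell)\,\alpha\sqrt{R4^{-j}}=(\theta/\ell)\,\alpha\sqrt R$.
\end{proof}

\subsection{Description of the algorithm}

Start with all indices free. Run the stages $\theta=1,\frac12,\frac14,\dots$, with
\[
\Lambda=G^4n\theta^2,\qquad\kappa=G\min\{1,12\Lambda\}/\theta.
\]
Some stages may be declared \emph{direct} in advance; this choice affects only the cost. A stage consists of Steps 1--4.

\textbf{Step 1: Discard a tiny remainder.} If $n\Lambda\le1/G$, go to Step 5.

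\textbf{Step 2: Sample a crowded remainder.} Define the moments $m_s$ on $[0,\theta]$ with $w=G\theta$. Using \eqref{eq:free} and Fact~\ref{fact:pe}, obtain estimates $\hat m_1,\dots,\hat m_k$ of the moments of the free eigenvalues, each within $1/G$. If $w\hat m_1<2\Lambda$, go to Step 3. Otherwise choose $q\in[0,\theta]^{n^{10}+1}$ with mass at least $\Lambda$ and moments within $2/G$ of the estimates, aborting if there is none. Record a sample from $\Pi_q$ and go to Step 5.

\textbf{Step 3: Capture.} Fix a large odd constant $s$. Choose $y_0\in(0,1]$ so that the transition probability of $W_s(y)$ lies in $[y^{2s}/2,2y^{2s}]$ for $0\le y\le y_0$. Repeat the following $O(\log n)$ times, and then begin the next stage.

Apply $W_s$ with $\tau=y_0/\sqrt\theta$. Move the contents of the port to a fresh label and count them, aborting if there are more than $\kappa$. They form a batch with one bucket at resolution $\theta$. Process it by Step 4.

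\textbf{Step 4: Process a nonempty batch at resolution $\ell$.} Each conversion listed here ends in fresh labels.
\begin{enumerate}
\item[(a)] If the stage is direct or $\ell<\nu$, convert the label of each handle to
\[
\sum_{l\le n^2}\sqrt{e^{-np}(np)^l/l!}\,\ket l,
\]
where $p$ is its eigenvalue. Count the labels, and record a row of length $l$ for each handle with label $l$.
\item[(b)] Otherwise, record diagrams for the dense buckets by Lemma~\ref{lem:dense}. Convert the labels of the other handles to $\sum_{c=0}^{\lceil2G\theta/\ell\rceil}\chi(2Gp/\ell-c)\ket c$, and count. Here $\chi$ is a fixed smooth function supported in $[-1,1]$ with $\sum_{c\in\mathbb Z}\chi(t-c)^2=1$. The residues of $c$ modulo $3$ define three batches at resolution $\ell/G$. Process each of them by Step 4.
\end{enumerate}
Finished handles keep their labels, so their indices stay blocked.

\textbf{Step 5: Merge} the recorded diagrams by Fact~\ref{fact:merge}(a), and return the result.

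\subsection{Correctness}

\begin{lemma}\label{lem:meta}
The output is within $O(\log^2n/G)$ of $\Pi_p$ in total variation. There are $O(\log n)$ stages and $O(\log^2n)$ batches. Every stage that passes Step 1 has
\[
n\theta\gtrsim1,\qquad\kappa\lesssim\min\{1/\theta,n\theta\}\le\sqrt n,
\]
and Lemma~\ref{lem:pulse} applies in it with $N\lesssim\sqrt n$. Every batch has resolution $\ell\gtrsim\nu$ and size $R\lesssim\min\{n\ell,1/\theta\}$.
\end{lemma}

\begin{proof}
First suppose that all operations are ideal. Each of them multiplies a configuration by a phase, or measures label counts, or splits a configuration into configurations that determine it. The last case covers captures, because the new label is fresh. It also covers conversions, because within a batch the old label is a function of the eigenvalue. Different histories therefore never interfere, and we may analyze the algorithm as if the configuration were measured after each operation.

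\emph{Invariant.} Except with negligible probability, at the start of stage $\theta$ all free eigenvalues are at most $\theta$, and their mass $\mu$ is at most $12\Lambda$. This holds for $\theta=1$.

Passing Step 1 implies $n\theta>G^{-5/2}$ and $\Lambda>G^{3/2}\theta$. Step 2 finds $\mu$ within $\theta\le\Lambda$. So if we reach Step 3, then $\mu\le3\Lambda$, which is the bound required at the next stage.

There are at most $2/\theta$ eigenvalues in $(\theta/2,\theta]$. Each free one is captured with constant probability per round, so all are captured by the end of the stage. The probability that a round captures some eigenvalue below $\theta/G$ is at most $2G^{1-s}/\theta$, which is negligible. The number captured in a round is a sum of independent indicators with mean at most $2\mu/\theta\le2\kappa/G$. It exceeds $\kappa\ge G$ with negligible probability. This proves the invariant, the bound on $N$, and regularity.

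\emph{Batch sizes.} The initial bucket has size at most $\kappa\lesssim(\theta/\nu)^2$. A later bucket at resolution $\ell$ is contained in a single non-dense bucket at resolution $G\ell$. Hence $M_c\lesssim(\ell/\nu)^2$ always. There are $O(\theta/\ell)$ buckets, so $R\lesssim n\ell$, and also $R\le\kappa$. The recursion has depth $O(1/\gamma)$, so each capture round produces $O(1)$ batches. Each has $\ell\ge\min\{\theta,\nu/G\}\gtrsim\nu$.

\emph{Output.} The algorithm partitions the eigenvalues into singletons, dense buckets and one remainder. The partition does not depend on the recorded diagrams. If each group received an exact independent sample, Fact~\ref{fact:merge}(a) would give the law $\Pi_p$ for every partition. The singletons incur negligible error, and the dense buckets incur $O(1/G)$ per batch. A remainder discarded in Step 1 incurs at most $n\mu\le12/G$.

A remainder sampled in Step 2 has $\mu\ge\Lambda\ge\max\{nw^2,k^2\theta\}$. Combine its entries below $n^{-10}$ into lumps of mass in $[n^{-10},2n^{-10})$, with at most one smaller lump. This changes its law by $O(n^{-8})$, by Fact~\ref{fact:merge}(b), and its moments by $O(n^{-6})$. After padding with zeros, the new list is a valid choice of $q$. By Theorem~\ref{thm:stab}, every valid choice incurs error $O(1/G)$.

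Finally, there are polynomially many operations. Each is implemented with negligible error on the span of the configurations that meet its hypotheses, and the ideal state has negligible weight outside that span. A hybrid argument completes the proof.
\end{proof}

\section{Quantum Query Complexity of Weak Schur Sampling}

\subsection{Upper bounds}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:sim}]
The vector in Step 4(a) is a truncated coherent state. Its $m$-th derivative with respect to $\sqrt{np}$ has norm $O_m(1)$. After a smooth cutoff outside $[\theta/G,\theta]$, it is a label function of bandwidth $G/\nu+G/\theta\lesssim1/\nu$.

By Lemmas~\ref{lem:convert} and~\ref{lem:dense}, a batch in a non-direct stage costs no more than $\lesssim\theta/\ell$ gates $E^{\pm1}$ on $R$ handles. A batch in a direct stage uses $\lesssim\theta/\nu$ such gates. Steps 2 and 3 use Lemma~\ref{lem:pulse} $\lesssim1$ times. We now insert the bounds of Lemma~\ref{lem:meta}.

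(i) Declare no stage direct, and use Lemma~\ref{lem:E}(b). Steps 2 and 3 cost $\lesssim\sqrt{\kappa/\theta}\lesssim\sqrt n$. Since also $R\le d$, a batch costs
\[
\lesssim\frac{\sqrt{R\theta}}{\ell}\lesssim\min\bigl\{n^{3/4}\theta^{1/4},\ \sqrt{n/\theta},\ \sqrt{dn}\bigr\}.
\]
The first two terms both equal $n^{2/3}$ at $\theta=n^{-1/3}$, so their minimum is always at most $n^{2/3}$.

(ii) Steps 2 and 3 cost $\lesssim\sqrt{(N+\kappa)\kappa/\theta}\lesssim n^{3/4}$. For $\theta\ge n^{-2/3}$ use Lemma~\ref{lem:E}(a), so that a batch costs
\[
\lesssim\sqrt R/\ell\lesssim\sqrt{n/\nu}=n^{3/4}\theta^{-1/4}\le n^{11/12}.
\]
Declare the stages with $\theta<n^{-2/3}$ direct and use Lemma~\ref{lem:E}(c), whose extra phase has no effect in Step 4(a). A batch then costs
\[
\lesssim\sqrt{n(N+\kappa)\kappa}\lesssim n^{5/4}\theta^{1/2}\le n^{11/12}.
\]

(iii) Declare every stage direct and use Lemma~\ref{lem:E}(c). Steps 2 and 3 cost $\lesssim r/\sqrt\theta\lesssim r\sqrt n$, and a batch costs $\lesssim(\theta/\nu)\,r/\sqrt\theta=r\sqrt n$.

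In each case, choose $\gamma$ so small that the hidden power of $G$ is at most $n^{\eta/2}$, and take $c=\gamma/2$.
\end{proof}

\subsection{Lower bounds}

Let $r=\min\{\lfloor d/2\rfloor,\lfloor(n/(100\log^2n))^{1/3}\rfloor\}$ and $\zeta=\sqrt{r/n}\,\log n\le1/(10r)$. For $\varphi\in\mathbb R^r$, let $p(\varphi)$ have the entries $\cos^2(\varphi_i)/r$ and $\sin^2(\varphi_i)/r$, padded with zeros. For $z\in\{0,1\}^r$ put
\[
p^z=p(\varphi^z),\qquad\varphi^z_i=\frac\pi{16}+\frac{\pi i}{8r}+\zeta z_i.
\]

\begin{lemma}[Decoding]\label{lem:decode}
One sample from $\Pi_{p^z}$ determines $z$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $x_1>\dots>x_{2r}$ be the nonzero entries of $np^z$. Then $x_i=\Theta(n/r)$ and $|x_i-x_j|=\Omega(|i-j|\,n/r^2)$. Thus $A=\max_i\sum_{j\ne i}|x_i-x_j|^{-1}$ satisfies $x_iA^2=O(r^3\log^2n/n)=O(1)$.

The $4r$ possible values of the $x_i$ are $\Omega(\sqrt{n/r}\log n)$ apart. Surround them by disjoint intervals with radius of this order, and let $J_i$ be the interval around the actual $x_i$. It suffices to show that, with high probability, each $J_i$ contains exactly one of the points $\lambda_j+2r-j$.

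Let $Y_i\sim\mathrm{Poisson}(x_i)$ be independent, and let $V$ denote the Vandermonde determinant. By the bialternant formula for $s_\lambda$ and Frobenius's formula for $f^\lambda$, a bounded symmetric function $F$ of the points has expectation $\E[F(Y)V(Y)]/V(x)$.

Let $l_i$ be the Lagrange basis at the nodes $x_j$. Obtain $L_i$ from $l_i$ by replacing powers with falling factorials. Then $V(Y)/V(x)=\det(L_i(Y_j))$ and $\E L_i(Y_j)=\delta_{ij}$. Averaging this determinant over all but one or two variables leaves, respectively,
\begin{equation}\label{eq:marg}
L_i(Y_i)\qquad\text{and}\qquad L_i(Y_i)L_j(Y_j)-L_j(Y_i)L_i(Y_j).
\end{equation}
Parseval's identity for Charlier polynomials gives $\E L_j(Y_i)^2=\sum_mx_i^m\,l_j^{(m)}(x_i)^2/m!$. For $j\ne i$, the product formula for the Lagrange basis gives
\[
|l_i^{(m)}(x_i)|\le A^m,\qquad|l_j^{(m)}(x_i)|\le mA^{m-1}|l_j'(x_i)|,\qquad|l_j'(x_i)\,l_i'(x_j)|=(x_i-x_j)^{-2}.
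\]
Both expressions in \eqref{eq:marg} therefore have $L^2$ norm $O(1)$.

Let $F$ be the number of points outside $\bigcup_iJ_i$ plus the number of pairs of points in a common $J_i$. Each term of $F(Y)$ vanishes unless one of its variables has $Y_i\notin J_i$. This event has probability $e^{-\Omega(\log^2n)}$. By Cauchy--Schwarz, $F$ has expectation $r^2e^{-\Omega(\log^2n)}=o(1)$.
\end{proof}

\begin{lemma}\label{lem:parity}
Fix $\varepsilon<1/2$. Let $P$ be a polynomial of degree $D$ with $|P|\le2$ on the simplex, and suppose that $P(p^z)$ is within $\varepsilon$ of the parity of $z$ for all $z$. Then $D=\Omega(\sqrt{rn}/\log n)$.
\end{lemma}

\begin{proof}
The function $F(\varphi)=P(p(\varphi))$ is a trigonometric polynomial whose frequencies have $\ell_1$ norm at most $2D$. For real vectors $\varphi$ and $y$, the function $t\mapsto F(\varphi+ty)$ has exponential type at most $2D\|y\|_\infty$ and is bounded by $2$ on $\mathbb R$. Hence $|F(\varphi+iy)|\le2e^{2D\|y\|_\infty}$. Cauchy's estimate on a polydisc of radius $r/(2D)$ gives $|\partial_1\cdots\partial_rF|\le2(2eD/r)^r$. Integrating over a cube of side $\zeta$,
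\[
2^r\bigl(\tfrac12-\varepsilon\bigr)\le\Bigl|\sum_z(-1)^{|z|}F(\varphi^z)\Bigr|\le2(2eD\zeta/r)^r.
\]
Thus $D=\Omega(r/\zeta)$.
\end{proof}

\begin{lemma}[Polynomial method, after \cite{BBC01}]\label{lem:poly}
Suppose that a $Q$-query algorithm accepts with probability within $\varepsilon$ of $u(p)$, for every $p$ in some set and every oracle for $p$. Then a polynomial of degree at most $2Q$, with values in $[0,1]$ on the whole simplex, is within $\varepsilon$ of $u$ on that set.
\end{lemma}

\begin{proof}
For a real unit vector $x$, let $\psi_x=\sum_jx_j\ket j\ket j$. Enlarge the second register so that the initial state $e$ is orthogonal to every $\psi_x$. The reflection $I-(e-\psi_x)(e-\psi_x)^{\mathsf T}$ is an oracle for $p=(x_j^2)_j$. With this oracle, the acceptance probability is a polynomial in $x$ of degree at most $4Q$. Average it over the signs of the $x_j$.
\end{proof}

A sample from $\SW_p^{2n}$ yields one from $\Pi_p$, up to negligible error, by deleting boxes. By Lemma~\ref{lem:decode}, the parity of $z$ can therefore be decided from $2n$ copies of any state with spectrum $p^z$. By Lemmas~\ref{lem:parity} and~\ref{lem:poly}, it needs
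\begin{equation}\label{eq:lb}
\Omega(\sqrt{rn}/\log n)=\Omega\bigl(\min\{\sqrt{dn},n^{2/3}\}/\log^2n\bigr)
\end{equation}
queries, even on distributions. This proves the optimality statements in Theorem~\ref{thm:sim} and Corollary~\ref{cor:lift}.

For the upper bounds in Corollary~\ref{cor:lift}, reduce the error of the tester to $1/10$ by repetition. Average it over unitaries and over permutations of the copies. By Schur--Weyl duality it is then a post-processing of weak Schur sampling, and Theorem~\ref{thm:sim} applies.

\section{Bounds for Approximating Schur Expansions}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Run the simulator of Theorem~\ref{thm:sim}(i) and accept with probability $T(\lambda)$. The acceptance probability is within $n^{-c}\le\varepsilon$ of $u_T(p)$ for every $p$. Lemma~\ref{lem:poly} gives the upper bound.

For the lower bound, use the construction of the previous subsection with $\lfloor n/2\rfloor$ in place of $n$. Let $T(\lambda)$ be the probability that the decoder, given $\lambda\vdash n$, returns a string of odd parity. Then $u_T(p^z)$ is within $o(1)$ of the parity of $z$. Every $\varepsilon$-approximation of $u_T$ satisfies the hypotheses of Lemma~\ref{lem:parity} with a slightly larger $\varepsilon$, so its degree is at least \eqref{eq:lb}.
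\end{proof}

Finally, we record why the theorem has no counterpart for classical tests.

\begin{fact}\label{fact:classical}
Let $u(p)$ be the probability that $n$ samples from $p\in\mathbb R^n$ contain an odd number of distinct values. Approximating $u$ on the simplex within $1/3$ requires degree $\Omega(n/\log n)$.
\end{fact}

\begin{proof}
Let $r=\lfloor n/(10\log n)\rfloor$. For $z\in\{0,1\}^r$, take the distribution with entries $(2-z_i)/(2r)$ and $z_i/(2r)$. It is affine in $z$, and its support has size $r+|z|$. The whole support is observed with probability $1-o(1)$. An approximation of $u$ thus gives a polynomial in $z$, of no larger degree, that sign-represents parity. This requires degree $r$ \cite{MP69}.
\end{proof}

\end{document}
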